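\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,xspace,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\alg}{\textsc{PoolPD}\xspace}
\newcommand{\PDV}{\mathit{PDV}}
\newcommand{\PDIV}{\mathit{PDIV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\alg: Query-Optimal Partial Dependence Plots\\ for Black-Box Models of Bounded Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Partial Dependence Plot (PDP) traces the mean prediction of a model while one feature moves over a grid. A Joint-PDP moves several features together. Fast algorithms exist when the trees of a model can be read. With prediction calls alone, the standard method pays separately for each feature and each pair.

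We determine how many predictions these plots require. Suppose that the model takes values in $[0,1]$ and that, at every input, the effects of editing single features add up to at most a known bound $\sigma\ge1$. Let each feature have $k$ grid values, and allow a sufficiently small root-mean-square error $\eps$ in each plotted value. The optimal worst-case expected number of predictions is $\Theta(k\sigma/\eps^2)$ for all PDPs together. It is $\Theta((k\sigma/\eps)^2\log(1/\eps))$ for all pairwise Joint-PDPs, and $\Theta((k\sigma/\eps)^r)$ for all plots of a fixed order $r\ge3$.

Our algorithm, \alg, attains these bounds for any number of features and rows, under any dependence among the features. The lower bounds hold for all adaptive randomized algorithms.

For sums of depth-$D$ trees with predictions in $[0,1]$ and $D\ge2r+2$, the optimal cost is $\Theta((kD^2)^r/\eps^2)$ at every fixed order $r$. For averages of trees with leaf values in $[0,1]$, it is $\Theta((kD)^r/\eps^2)$ at orders one and two, where the lower bound requires $D\ge4r\log_2(2k/\eps)$.
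\end{abstract}

\section{Introduction}

Partial dependence is a standard way to inspect tree ensembles and other predictive models~\cite{friedman}. Its computation has recently become much faster for models whose trees are available~\cite{fastpd,woodelfpp}. An analyst often has only a prediction function. This paper shows that work can be shared among features in that setting too, and determines how far the sharing can go.

\subsection{Partial Dependence Plot (PDP) and Joint-PDP}

A model is a function $M:\mathcal X_1\times\dots\times\mathcal X_f\to[0,1]$. We are given a background dataset $B$ of $n$ rows and $k$ \emph{plotted values} for each feature. A \emph{target of order $r$} is a set $J$ of $r$ features with a choice $V$ of one plotted value for each. We write $x^{J\leftarrow V}$ for the input $x$ with these values substituted.

\begin{definition}[Partial Dependence Value (PDV)]
With $b$ drawn uniformly from $B$,
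\[
\PDV_{V,J}=\E_b\,M(b^{J\leftarrow V}).
\]
\end{definition}

The targets of order one make up the PDPs, and those of order two make up the pairwise Joint-PDPs. Direct evaluation, as in scikit-learn~\cite{sklearn}, takes $O((kf)^rn)$ predictions. Subsampling the rows lowers this to $O((kf)^r/\eps^2)$, with the following guarantee.

\begin{definition}[Accuracy and cost]\label{def:cost}
An algorithm is \emph{$\eps$-accurate at order $r$} if, for every target of order $r$, its estimate of the PDV has mean squared error at most $\eps^2$. It may read $B$ and evaluate $M$ at adaptively chosen inputs. Its \emph{cost} on a class of models is the largest expected number of predictions over all $f$, all models in the class, all datasets and all grids of $k$ values.
\end{definition}

Taking medians of $O(\log(kf/\delta))$ runs puts all plotted values within $2\eps$ simultaneously, with probability $1-\delta$.

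\subsection{Partial Dependence Interaction Value (PDIV)}

\begin{definition}[Pairwise PDIV]
For $J=\{j,j'\}$ and $V=(v,v')$,
\begin{equation}\label{eq:pdiv}
\PDIV_{V,J}=\PDV_{V,J}-\PDV_{v,j}-\PDV_{v',j'}+\E_bM(b).
\end{equation}
\end{definition}

PDIVs of higher order are likewise signed sums of PDVs, so our upper bounds apply to them as well.

\subsection{Sensitivity}

Without an assumption on the model, subsampled direct evaluation of PDPs is optimal (Sect.~\ref{sec:lower}). The following quantity measures how much can be saved.

\begin{definition}[Sensitivity]
The sensitivity of $M$ is
\[
\sup_x\ \sum_{j=1}^f\ \sup_{v\in\mathcal X_j}\bigl|M(x^{j\leftarrow v})-M(x)\bigr|.
\]
\end{definition}

Sensitivity is at most $f$, and it can be small even when every feature matters somewhere. Trees in this paper use binary threshold splits. A \emph{forest} is a convex combination of trees with leaf values in $[0,1]$. A \emph{bounded ensemble} is any sum of trees whose total lies in $[0,1]$ on the whole domain.

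A forest of depth $D$ has sensitivity at most $D$, because a tree reacts only to features on the current path. Applying a $\lambda$-Lipschitz link function to a model multiplies its sensitivity by at most $\lambda$. For a ReLU network on $[0,1]^f$, sensitivity is at most the sum, over input-output paths, of the products of absolute weights.

\begin{figure}[t]
\centering
\fbox{\parbox{0.9\linewidth}{$f$: features; $n$: rows; $k$: plotted values per feature; $r$: order of the plots; $\sigma$: bound on sensitivity; $D$: tree depth; $\eps$: root-mean-square error. Hidden constants depend only on $r$.}}
\caption{Notations.}
\end{figure}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
 & \textbf{PDP} & \textbf{Joint-PDP} & \textbf{Order $r\ge3$}\\\hline
Subsampling, any model & $O(kf/\eps^2)$ & $O(k^2f^2/\eps^2)$ & $O((kf)^r/\eps^2)$\\\hline
Sensitivity at most $\sigma$ & $\Theta(k\sigma/\eps^2)$ & $\Theta(k^2\sigma^2\log(1/\eps)/\eps^2)$ & $\Theta((k\sigma/\eps)^r)$\\
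Forest & $\Theta(kD/\eps^2)$ & $\Theta(k^2D^2/\eps^2)$ & $(kD)^r/\eps^2$, up to $O(\log^r(D/\eps))$\\
Bounded ensemble & $\Theta(kD^2/\eps^2)$ & $\Theta(k^2D^4/\eps^2)$ & $\Theta((kD^2)^r/\eps^2)$
\end{tabular}
\caption{\label{tab}Predictions needed for all plots of one order. The last three rows are proved here. The lower bounds assume $\eps\le10^{-5}2^{-r}$. They also assume $D\ge4r\log_2(2k/\eps)$ for forests and $D\ge2r+2$ for bounded ensembles.}
\end{table}

\subsection{\textsc{Woodelf++} and Other Earlier Work}

FastPD~\cite{fastpd} and \textsc{Woodelf++}~\cite{woodelfpp} compute exact PDVs from the structure of an additive ensemble. TreeSweeper~\cite{sweeper} handles tree classifiers on the probability scale. All three read the trees. Our starting point is the observation of Wettenstein, Nadel and Boker~\cite{woodelfpp} that a single synthetic row can carry one plotted value for every feature at once.

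For black-box models, reusing one evaluation for many players is established for Banzhaf values~\cite{banzhaf}. Query costs have also been studied for sparse interactions~\cite{spex} and for exact Shapley values of bounded interaction order~\cite{array}. A PDV presents a different obstacle: its definition involves only inputs that differ from a row on the target features. An input shared among many targets is therefore a biased sample for each of them. We know of no earlier bounds of the form in Table~\ref{tab}.

Several of our tools are borrowed. Perturbing features in groups goes back to group screening~\cite{watson}. Hashing with medians, and dyadic search for large entries, come from streaming algorithms~\cite{ccf,cm}. We also use multilevel Monte Carlo~\cite{giles} and the idea of allocating samples by variance~\cite{neyman}. Lemma~\ref{lem:stab} is a real-valued form of the pointwise noise stability of Gopalan et al.~\cite{gopalan}. Lemma~\ref{lem:tail} is in the spirit of Kenyon and Kutin's bound on small sensitive blocks~\cite{kenyon}. Our use of Chebyshev polynomials follows the polynomial method~\cite{nisan}.

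\subsection{Contributions}

\begin{enumerate}
\item \textbf{PDPs at a cost independent of the number of features.} The sensitivity bound replaces $f$, with no logarithmic loss. The same method is optimal for this class at every order $r\ge3$ (Sect.~\ref{sec:pdp}).
\item \textbf{The optimal cost of Joint-PDPs.} Order two carries exactly one logarithmic factor, which disappears for forests. The algorithm is adaptive and rests on an inverse-square tail bound for interactions (Sect.~\ref{sec:joint}).
\item \textbf{Tree ensembles at any order.} We give an unbiased estimator for bounded ensembles, and a cheaper variant for forests (Sect.~\ref{sec:trees}).
\item \textbf{Lower bounds.} Under the conditions of Table~\ref{tab}, these algorithms are optimal up to constants. The one exception is forests at orders $r\ge3$, where a polylogarithmic gap remains (Sect.~\ref{sec:lower}).
\end{enumerate}

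\section{Preliminaries}

Throughout Sects.~2--\ref{sec:joint}, $M$ has sensitivity at most $\sigma\ge1$. For upper bounds we may assume that $\sigma$ is a power of two and that $\eps=2^{-H}$ for an integer $H\ge1$. It suffices to reach error $O(\eps)$, since rescaling $\eps$ changes the costs by constant factors.

\subsection{Stability Under Random Edits}

\begin{lemma}\label{lem:stab}
Fix an input $x$, a set $E$ of features and $p\le1/2$. Form $z$ from $x$ by resetting each feature of $E$ independently with probability $p$. The new values may be random, provided that they are independent of which features are reset. Then $\E|M(z)-M(x)|\le2p\sigma$.
\end{lemma}

\begin{proof}
Condition on the new values. Let $\phi(S)$ be the absolute change in the prediction when the set $S$ is reset, and let $\Phi(p)=\E\phi(S)$. Then $\Phi(0)=0$, and
\[
\Phi'(p)=\sum_{j\in E}\E\bigl[\phi(S\cup\{j\})-\phi(S\setminus\{j\})\bigr]
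=\frac1{1-p}\,\E\sum_{j\in E\setminus S}\bigl[\phi(S\cup\{j\})-\phi(S)\bigr].
\]
By the triangle inequality, the last sum is at most $\sigma$. Hence $\Phi'\le2\sigma$ on $[0,1/2]$.
\end{proof}

\subsection{Medians}

\begin{lemma}\label{lem:median}
Let $c\ge1$ be a fixed integer. Suppose that $\Pr[|Y-\mu|>\lambda\tau]=O(\lambda^{-1/c})$ for all $\lambda\ge1$. Then the median of $6c-1$ independent copies of $Y$ estimates $\mu$ with mean squared error $O(\tau^2)$.
\end{lemma}

\begin{proof}
The median errs by more than $\lambda\tau$ only if $3c$ copies do. This has probability $O(\lambda^{-3})$, and $\int_1^\infty\lambda\cdot\lambda^{-3}\,d\lambda$ is finite.
\end{proof}

\section{Efficient PDP with \alg}\label{sec:pdp}

\paragraph{The simple approach.}
Place each feature independently in one of $w$ uniformly random \emph{buckets}. To \emph{apply} a bucket with index $\kappa\in\{1,\dots,k\}$ means to set every feature in it to its own $\kappa$-th plotted value. A \emph{cell} of order $r$ consists of $r$ distinct buckets, each with an index.

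For a row $b$, make one prediction per cell by applying its buckets to $b$. If the features of a target lie in different buckets, exactly one cell contains that target, and we use its prediction as the estimate. Otherwise we use $0$. The procedure $\textsc{Sketch}(b,w)$ repeats this five times and returns the median for each target.

\begin{lemma}\label{lem:sketch}
For $w\ge2r$, $\textsc{Sketch}(b,w)$ makes at most $5(kw)^r$ predictions. For every target $(J,V)$ of order $r$, it estimates $M(b^{J\leftarrow V})$ with mean squared error $O(\sigma^2/w^2)$.
\end{lemma}

\begin{proof}
Two features of $J$ share a bucket with probability at most $r^2/w$. Otherwise, condition on their buckets. The queried input is $b^{J\leftarrow V}$ with each remaining feature reset independently with probability $r/w$. By Lemma~\ref{lem:stab}, one repetition has expected absolute error at most $(r^2+2r\sigma)/w$. Apply Markov's inequality and Lemma~\ref{lem:median} with $c=1$.
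\end{proof}

Averaging sketches with $w\approx\sigma/\eps$ over $1/\eps^2$ rows gives all PDPs with $O(k\sigma/\eps^3)$ predictions.

\paragraph{The efficient approach.}
Many rows are needed to reduce the variance, and many buckets are needed to reduce the bias. Alg.~\ref{alg:ml} avoids paying for both at once. It uses coarse sketches on many rows and corrects them with fine sketches on a few. Put
\[
w_\ell=2r\sigma2^\ell,\qquad
\theta_\ell=\begin{cases}2^{\ell/2}&\text{if }r=1,\\2^{(H-\ell)/2}&\text{if }r\ge3.\end{cases}
\]

\begin{algorithm}[h]
\caption{\alg at orders $r\ne2$}\label{alg:ml}
\begin{algorithmic}[1]
\For{$\ell=0,\dots,H$}
\State Draw $\lceil4^{H-\ell}\theta_\ell\rceil$ independent uniform rows from $B$.
\State $Z_\ell\gets$ the mean of $\textsc{Sketch}(b,w_\ell)-\textsc{Sketch}(b,w_{\ell-1})$ over these rows.
\Statex \hspace{\algorithmicindent}(Every call uses fresh buckets. The second term is omitted when $\ell=0$.)
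\EndFor
\State \Return $Z_0+\dots+Z_H$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ml}
On models of sensitivity at most $\sigma$, accuracy $\eps$ is attainable at cost $O(k\sigma/\eps^2)$ for $r=1$, and at cost $O((k\sigma/\eps)^r)$ for each fixed $r\ge3$.
\end{theorem}

\begin{proof}
Fix a target. The expectations of the $Z_\ell$ telescope to that of the finest sketch on a random row. By Lemma~\ref{lem:sketch}, the bias is $O(2^{-H})$.

For $\ell\ge1$, both sketches in a summand estimate the same number, so their difference has second moment $O(4^{-\ell})$. This bound is trivial for $\ell=0$. All summands are independent, so the variance is $O(4^{-H}\sum_\ell1/\theta_\ell)=O(\eps^2)$.

The number of predictions is
\[
O\Bigl((k\sigma)^r\,4^H\sum_{\ell=0}^H2^{(r-2)\ell}\theta_\ell\Bigr).
\]
The sum is $O(1)$ for $r=1$ and $O(2^{(r-2)H})$ for $r\ge3$.
\end{proof}

\section{Joint-PDP with \alg}\label{sec:joint}

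At order two, all levels of the preceding method are equally expensive, and its analysis loses a factor $H^2$. To reach the optimal factor $H$, we first find the cells whose interactions are large on many rows and then concentrate the samples there.

Give each feature an independent uniform \emph{label} in $[0,1)$. For a power of two $w$, the buckets of \emph{resolution} $w$ are the $w$ dyadic intervals of length $1/w$. A cell has four \emph{children}, obtained by halving its two buckets and keeping their indices. For a cell $\alpha$ with buckets $s,s'$, define
\[
\Delta_\alpha(b)=M(b^{s,s'})-M(b^{s})-M(b^{s'})+M(b),
\]
where superscripts list the applied buckets. This number lies in $[-2,2]$ and costs four predictions.

Lemma~\ref{lem:stab} bounds the probability of $|\Delta_\alpha(b)|\ge\tau$ by $O(\sigma/(w\tau))$. The key fact is that this bound can be squared.

\begin{lemma}\label{lem:tail}
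For every row $b$, every cell $\alpha$ of resolution $w$ and every $0<\tau\le2$,
\[
\Pr_{\mathrm{labels}}\bigl[|\Delta_\alpha(b)|\ge\tau\bigr]=O\Bigl(\frac{\sigma^2}{w^2\tau^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Call the probability $P$. Among cells of resolution $w$, it depends only on the indices $\kappa,\kappa'$ of $\alpha$. Let $h=\lfloor w\tau/(500\sigma)\rfloor$. The claim is trivial if $h=0$. Otherwise choose $h$ \emph{left} buckets with index $\kappa$ and $h$ other \emph{right} buckets with index $\kappa'$.

For a set $Z$ of chosen buckets, let $F(Z)$ be the prediction after applying them to $b$. Draw $Z$ uniformly. Call a chosen bucket \emph{pivotal} if toggling its membership in $Z$ changes $F$ by at least $\tau/4$. We show that any given left bucket $s$ and right bucket $s'$ are the only pivotal buckets with probability at least $P/8$. These $h^2$ events are disjoint, so $P\le8/h^2$, which proves the lemma.

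Condition on the features in $s$ and $s'$, and suppose that their cell has $|\Delta(b)|\ge\tau$. Consider the square formed by the four subsets of $\{s,s'\}$. Along some edge that toggles $s$, the function $F$ changes by at least $\tau/2$. The same holds for some edge that toggles $s'$. These edges share a corner $Z_0$. Condition further on any value of $Z$ with $Z\cap\{s,s'\}=Z_0$. Such values have total probability $1/4$.

Each remaining feature lies in a bucket of $R=Z\setminus\{s,s'\}$ independently, with probability $|R|/(w-2)\le4h/w$. Let $Y$ be one of the three endpoints of the two edges. Lemma~\ref{lem:stab} and Markov's inequality give
\[
\Pr\bigl[|F(Y\cup R)-F(Y)|>\tau/8\bigr]\le\frac{64h\sigma}{w\tau}\le\frac{64}{500}.
\]
If none of these three events occurs, both $s$ and $s'$ are pivotal.

For another chosen bucket $s''$, condition also on the features in the other $2h-1$ chosen buckets. Each remaining feature lies in $s''$ with probability $1/(w-2h+1)\le2/w$. By Lemma~\ref{lem:stab}, $s''$ is pivotal with probability at most $16\sigma/(w\tau)$. These probabilities sum to at most $32/500$.

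The total conditional failure probability is at most $224/500<1/2$. This gives the bound $P\cdot\frac14\cdot\frac12$.
\end{proof}

Thus the expected number of cells with an interaction of size $\tau$ is $O(k^2\sigma^2/\tau^2)$ at \emph{every} resolution. We can follow such cells from coarse buckets to fine ones without the search widening. Alg.~\ref{alg:pair} does this with
\[
W=8\sigma/\eps,\qquad \tau_\ell=2^\ell\eps,\qquad W_\ell=W\,2^{-\lfloor7\ell/8\rfloor}.
\]

\begin{algorithm}[h]
\caption{One run of \alg at order two}\label{alg:pair}
\begin{algorithmic}[1]
\State Draw the labels.
\For{$\ell=1,\dots,H+1$}\Comment{Screening}
\For{each of $\lceil2^{3\ell/2}\rceil$ independent uniform rows $b$}
\State Evaluate all cells of resolution $W_\ell$ and keep those with $|\Delta_\alpha(b)|\ge\tau_\ell/2$.
\State Apply the same test to the children of kept cells, and repeat up to resolution $W$.
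\State The row \emph{flags} the cells kept at resolution $W$.
\EndFor
\State $\hat p_\ell(\alpha)\gets$ the fraction of these rows that flag $\alpha$.
\EndFor
\For{each cell $\alpha$ of resolution $W$}\Comment{Sampling}
\State Average $\Delta_\alpha$ over $N_\alpha=1+\lceil\sum_\ell4^\ell\hat p_\ell(\alpha)\rceil$ fresh uniform rows.
\EndFor
\State Estimate each PDIV by the average for its cell, or by $0$ if its features share a bucket.
\State Estimate the PDVs of order one by Alg.~\ref{alg:ml}, and $\E_bM(b)$ from $1/\eps^2$ rows.
\State \Return the PDVs given by Formula~\ref{eq:pdiv}, clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pair}
At order two, accuracy $\eps$ is attainable at cost $O((k\sigma/\eps)^2\log(1/\eps))$ on models of sensitivity at most $\sigma$, and at cost $O((kD/\eps)^2)$ on forests of depth $D$.
\end{theorem}

The estimate is the median of a constant number of runs. Appendix~\ref{app:pair} analyzes its cost and error.

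\section{Any-Order PDVs of Tree Ensembles with \alg}\label{sec:trees}

For tree ensembles, the bias from editing extra features can be removed by extrapolation. Fix a target $(J,V)$. Draw a row and substitute $V$. Then reset each other feature, independently with probability $p$, to a uniformly random plotted value. Let $g(p)$ be the expected prediction, so that $g(0)=\PDV_{V,J}$. Each leaf involves at most $D$ features, so $g$ is a polynomial of degree at most $D$.

For an integer $d\ge1$, put $a=1/(4d^2)$. Let $p_0,\dots,p_d$ be the extremal points of the Chebyshev polynomial $T_d$ rescaled to $[a,1]$. Let $\lambda_i$ be the Lagrange weights for which $q(0)=\sum_i\lambda_iq(p_i)$ whenever $\deg q\le d$. Both the weights and the extremal values alternate in sign. Hence
\begin{equation}\label{eq:weights}
\Lambda:=\sum_i|\lambda_i|=T_d\Bigl(\frac{1+a}{1-a}\Bigr)=\cosh\Bigl(2d\operatorname{artanh}\frac1{2d}\Bigr)\le\cosh(1.1)<2.
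\end{equation}

One prediction now serves every target. Draw $i$ with probability $|\lambda_i|/\Lambda$, and draw a row. Reset each feature with probability $p_i$ to a uniformly random plotted value, obtaining $z$. For each target, report
\[
Y=\operatorname{sign}(\lambda_i)\,\Lambda\,(k/p_i)^r\,M(z)\cdot\mathbf 1[\text{all features of $J$ were reset, to the values $V$}].
\]
Given $i$, the indicator equals one with probability $(p_i/k)^r$. Therefore
\begin{equation}\label{eq:moments}
\E Y=\sum_i\lambda_ig(p_i),\qquad \E Y^2\le4\,(4kd^2)^r.
\end{equation}

\begin{theorem}\label{thm:trees}
On bounded ensembles of depth $D$, unbiased $\eps$-accurate estimates at order $r$ can be obtained from $\lceil4(4kD^2)^r/\eps^2\rceil$ predictions. On forests of depth $D$, accuracy $\eps\le1/2$ is attainable at cost $O((kD\log(D/\eps))^r/\eps^2)$.
\end{theorem}

\begin{proof}
For the first claim, take $d=D$ and average independent copies of $Y$.

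For a forest, fix a tree, a row and the replacement values. The output is then computed by a decision tree on the bits that indicate which features are reset. Pad it with dummy bits so that every path reads exactly $D$ distinct bits. After averaging, we obtain
\[
g(p)=\sum_{j=0}^Dc_j\binom Dj p^j(1-p)^{D-j},\qquad 0\le c_j\le1.
\]
Thus $|g(p)|\le(|p|+|1-p|)^D$ for complex $p$.

Write $g(\sin^2(\theta/2))=\sum_{j\le D}a_j\cos j\theta$. On the line $\operatorname{Im}\theta=\psi$, this function has modulus at most $\cosh^D\psi\le e^{D\psi^2/2}$. Shifting the Fourier integral to $\psi=j/D$ gives $|a_j|\le2e^{-j^2/(2D)}$.

Take $d=\lceil\sqrt{2D\ln(12D/\eps)}\rceil$. Since $\cos j\theta=T_j(1-2p)$, dropping the terms with $j>d$ leaves a polynomial of degree at most $d$ within $\eps/6$ of $g$ on $[0,1]$. By Formula~\ref{eq:weights}, the bias of $Y$ is at most $\eps/2$. By Formula~\ref{eq:moments}, $\lceil8(4kd^2)^r/\eps^2\rceil$ copies suffice.
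\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $r\ge1$ and let $0<\eps\le10^{-5}2^{-r}$. Every algorithm that is $\eps$-accurate at order $r$ has the following cost.
\begin{enumerate}
\item[(a)] On models of sensitivity at most $\sigma$, where $\sigma\ge1$: $\Omega(k\sigma/\eps^2)$ for $r=1$, $\Omega((k\sigma/\eps)^2\log(1/\eps))$ for $r=2$, and $\Omega((k\sigma/\eps)^r)$ for $r\ge3$.
\item[(b)] On forests of depth $D\ge4r\log_2(2k/\eps)$: $\Omega((kD)^r/\eps^2)$.
\item[(c)] On bounded ensembles of depth $D\ge2r+2$: $\Omega((kD^2)^r/\eps^2)$.
\end{enumerate}
\end{theorem}

A prediction is an exact real number, so counting bits does not suffice. We use the following lemma, proved in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:linear}
Let $\xi_1,\dots,\xi_u$ be independent and uniform on $[0,1]^A$. A randomized algorithm makes adaptive queries, each returning a linear function of one vector $\xi_i$. Suppose that its expected number of queries is at most $uA/8$. Then, for some coordinate $\alpha$, its estimate of $\frac1u\sum_i\xi_{i,\alpha}$ has mean squared error greater than $10^{-8}/u$. Both expectations include the randomness of the vectors.
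\end{lemma}

\paragraph{The hard models.}
Take an identifier feature $x_0\in\{1,\dots,u\}$ and $r$ groups of $m$ features $x_{g,j}\in\{0,\dots,k\}$. The plotted values are $1,\dots,k$, and real inputs are rounded to the nearest listed value. Row $i$ of $B$ has identifier $i$ and zeros elsewhere. Let $y^g\in\{0,1\}^m$ mark the nonzero features of group $g$.

A \emph{selector} is a list of functions $\rho_1,\dots,\rho_m\ge0$ on $\{0,1\}^m$ whose sum is at most one. We require $\rho_j(y)=0$ when $y_j=0$, and $\rho_j(e_j)=\omega$ at each unit vector $e_j$, for a common $\omega>0$. For $0<\tau\le1$, define
\begin{equation}\label{eq:hard}
M(x)=\tau\sum_{j_1,\dots,j_r}\ \prod_{g=1}^r\rho_{j_g}(y^g)\cdot\xi_{x_0,\,(j_g,\,x_{g,j_g})_{g\le r}}.
\end{equation}
Here $A=(km)^r$, and $M$ takes values in $[0,\tau]$. Each prediction is a known linear function of one vector $\xi_i$. Each coordinate $\alpha$ names a target whose PDV is $\tau\omega^r\cdot\frac1u\sum_i\xi_{i,\alpha}$. Lemma~\ref{lem:linear} therefore gives
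\begin{equation}\label{eq:lower}
\eps\sqrt u\le10^{-4}\,\tau\omega^r\quad\Longrightarrow\quad\text{cost}>u(km)^r/8 .
\end{equation}

We use two selectors. The \emph{first-hit selector} gives weight one to the first nonzero feature, so a tree needs $m$ splits to implement it. The \emph{Chebyshev selector} needs trees of depth only $O(\sqrt m)$, but relies on cancellation between them. This accounts for the gap between $D$ and $D^2$. Appendix~\ref{app:instances} gives the parameters and completes the proof of Theorem~\ref{thm:lower}.

\paragraph{Why the assumptions are needed.}
The instance for $r=1$ in part (a) has only $\lfloor\sigma\rfloor+1$ features. Thus unrestricted models on $f\ge2$ features require $\Omega(kf/\eps^2)$ predictions.

Approximation is also necessary. Take $r=1$, $u=n$, $m=f-1$, $\tau=1$ and $\rho_j(y)=y_j/m$. Formula~\ref{eq:hard} is then a bounded ensemble of depth four, and exact PDPs require more than $nk(f-1)/8$ predictions.

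\section{Conclusion}

We have determined, up to constants, the worst-case number of predictions needed for all partial dependence plots of any fixed order on models of bounded sensitivity. The number of features does not enter. The dependence on accuracy is $\eps^{-2}$ at order one, $\eps^{-2}\log(1/\eps)$ at order two, and $\eps^{-r}$ above that. Bounded tree ensembles retain the rate $\eps^{-2}$ at every order.

These results count predictions only, and the remaining work grows with the size of the output. The algorithms need a valid bound on $\sigma$ or $D$. We have not optimized constants or run experiments. For forests at orders $r\ge3$, it remains open whether the logarithmic factors can be removed.

\appendix

\section{Analysis of the Joint-PDP Algorithm}\label{app:pair}

This section proves Theorem~\ref{thm:pair}. Put $K=(k\sigma/\eps)^2$. For $1\le\ell\le H+1$, the parameters satisfy
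\begin{equation}\label{eq:params}
\tau_\ell\le2,\qquad W_\ell\,\tau_\ell\ge8\sigma2^{\ell/8},\qquad 4\le W_\ell\le W.
\end{equation}

\subsection{Complexity Analysis}

At scale $\ell$, screening a row begins with $O(k^2W_\ell^2)=O(K2^{-7\ell/4})$ cells. There are at most $\ell$ refinements. By Lemma~\ref{lem:tail}, each evaluates $O(K4^{-\ell})$ cells in expectation. The expected screening cost is therefore
\[
O\Bigl(K\sum_{\ell\ge1}2^{3\ell/2}\bigl(2^{-7\ell/4}+\ell\,4^{-\ell}\bigr)\Bigr)=O(K).
\]
The estimates of orders zero and one also cost $O(K)$.

There are $O(K)$ cells of resolution $W$. A row flags such a cell only if the cell passes the test on that row. Hence, with probabilities taken over the labels and a uniform row,
\begin{equation}\label{eq:N}
\E N_\alpha\le2+\sum_{\ell=1}^{H+1}4^\ell\Pr\bigl[|\Delta_\alpha(b)|\ge2^{\ell-1}\eps\bigr].
\end{equation}
By Lemma~\ref{lem:tail}, each summand is $O(1)$. The total cost is $O(KH)$.

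For a forest, let $\sigma$ be $D$ rounded up to a power of two. Summing a geometric series shows that the sum in Formula~\ref{eq:N} is at most $6\,\E\Delta_\alpha(b)^2/\eps^2$.

To bound this moment, evaluate one tree at the four inputs that define $\Delta_\alpha(b)$. Reveal a feature's label only when a split needs it. At most $4D$ labels are revealed, and each is a fresh uniform variable. If none falls in $s$, applying $s$ changes none of the paths, and the four terms cancel. The same holds for $s'$. So the tree's interaction is nonzero with probability at most $\binom{4D}2(2/W)^2=O(\eps^2)$, and it is always at most $2$ in absolute value. Jensen's inequality gives $\E\Delta_\alpha(b)^2=O(\eps^2)$ for the forest. Thus $\E N_\alpha=O(1)$, and the total cost is $O(K)$.

\subsection{Error Analysis}

Fix a target with features $j,j'$. They share a bucket of resolution $W$ with probability $1/W\le\eps$. We account for this event at the end, and all events below include its complement. Let $\alpha$ be the target's cell of resolution $W$, and put $X(b)=\Delta_\alpha(b)$.

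\paragraph{Replacing the target by its cell.}
Condition on the labels of $j$ and $j'$. The three edited inputs in $X(b)$ reset other features at rates $2/W$, $1/W$ and $1/W$. Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:bias}
\E_{\mathrm{labels}}\bigl|\E_bX(b)-\PDIV_{V,J}\bigr|\le8\sigma/W=\eps.
\end{equation}

\paragraph{Screening finds the scales that matter.}
Let $B_\ell$ be the set of rows with $\tau_\ell\le|X(b)|<2\tau_\ell$, and let $\pi_\ell=|B_\ell|/n$. Call scale $\ell$ \emph{common} if $\pi_\ell\ge2^{-5\ell/4}$. Call it \emph{missed} if it is common and $\hat p_\ell(\alpha)<\pi_\ell/4$. We claim that
\begin{equation}\label{eq:miss}
\Pr[\text{scale $\ell$ is missed}]=O(2^{-\ell/8}).
\end{equation}

The features $j,j'$ share a bucket of resolution $W_\ell$ with probability $1/W_\ell\le2^{-\ell/8}$. Otherwise $\alpha$ has an ancestor at every resolution $w$ from $W_\ell$ to $W$. Condition on the labels of $j,j'$ and on the sets of features in the two buckets of $\alpha$. This fixes $X$, $B_\ell$ and $\pi_\ell$.

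Each remaining feature falls in a given bucket of the ancestor with probability $(1/w-1/W)/(1-2/W)\le1/w$. By Lemma~\ref{lem:stab}, the ancestor's interaction on a row $b$ differs from $X(b)$ by at most $8\sigma/w$ in expectation. A row of $B_\ell$ fails to flag $\alpha$ only if one of these differences exceeds $\tau_\ell/2$. By Formula~\ref{eq:params}, this has probability at most
\[
\sum_{w=W_\ell,\,2W_\ell,\,\dots}\frac{16\sigma}{w\tau_\ell}\le4\cdot2^{-\ell/8}.
\]
By Markov's inequality, except with probability $8\cdot2^{-\ell/8}$, at least half the rows of $B_\ell$ would flag $\alpha$ if drawn.

Now fix all labels, and suppose that this event holds and that $\ell$ is common. Then $\hat p_\ell(\alpha)$ averages at least $2^{3\ell/2}$ independent indicators whose common mean is at least $\pi_\ell/2$. By Chebyshev's inequality, it falls below $\pi_\ell/4$ with probability at most $8/(2^{3\ell/2}\pi_\ell)\le8\cdot2^{-\ell/4}$. This proves Formula~\ref{eq:miss}.

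\paragraph{The sampling error.}
Fix an integer $a\ge1$. Except with probability $O(2^{-a/8})$, no scale $\ell\ge a$ is missed. Condition on labels and screening results for which this holds. Split $X=X_1+X_2+X_3$ according to the row:
\begin{itemize}
\item $X_1$ is supported on rows with $|X|<\tau_a$. Its sample mean errs by at most $2^{a+1}\eps$.
\item $X_2$ is supported on the sets $B_\ell$ with $\ell\ge a$ not common. Then $\E_b|X_2|\le\sum_\ell2^{\ell+1}\eps\,2^{-5\ell/4}=O(\eps)$, so its sample mean has expected absolute error $O(\eps)$.
\item $X_3$ is supported on the sets $B_\ell$ with $\ell\ge a$ common. Since these scales are not missed,
\[
\E_bX_3^2\le16\eps^2\sum_\ell4^\ell\hat p_\ell(\alpha)\le16\eps^2N_\alpha.
\]
Its sample mean therefore has expected absolute error at most $4\eps$.
\end{itemize}
The conditional expected sampling error is $O(2^a\eps)$. Hence the sampling error exceeds $4^a\eps$ with overall probability $O(2^{-a})+O(2^{-a/8})=O((4^a)^{-1/16})$.

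\paragraph{Combining the errors.}
Apply Markov's inequality to Formula~\ref{eq:bias} and to the estimates of orders zero and one. For $1\le\lambda\le1/\eps$, the collision probability is at most $\eps\le1/\lambda$. So one run errs by more than $\lambda\eps$ with probability $O(\lambda^{-1/16})$. For $\lambda>1/\eps$, this probability is zero because the output is clipped. Lemma~\ref{lem:median} with $c=16$ completes the proof. \qed

\section{Proofs of the Lower Bounds}

\subsection{Adaptive Linear Queries}\label{app:linear}

We prove Lemma~\ref{lem:linear}. Let $\mathcal T$ be the transcript, including the algorithm's coins. Each query is determined by the earlier transcript, and its answer depends on one vector. By induction, the vectors remain independent given $\mathcal T$. Put $\hat\xi_i=\E[\xi_i\mid\mathcal T]$. Conditional variances add, so the sum over coordinates of the mean squared errors is at least
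\begin{equation}\label{eq:post}
\frac1{u^2}\sum_{i=1}^u\E\|\xi_i-\hat\xi_i\|_2^2.
\end{equation}

Let $q_i$ be the number of queries to $\xi_i$. At least half the indices satisfy $\E q_i\le A/4$, and hence $\Pr[q_i\le A/2]\ge1/2$. With $\beta=10^{-7}$, we show that
\begin{equation}\label{eq:ball}
\Pr\bigl[q_i\le A/2\ \text{ and }\ \|\xi_i-\hat\xi_i\|_2^2\le\beta A\bigr]\le1/4.
\end{equation}

Fix the coins and the other vectors, and regard $\hat\xi_i$ as a fixed function of the answers. Temporarily let $\xi_i$ be standard Gaussian. Extend the algorithm and this function arbitrarily to answers that could not occur before.

Given a transcript with at most $A/2$ queries to $\xi_i$, the component of $\xi_i$ orthogonal to those queries is still standard Gaussian, in dimension at least $A/2$. A standard Gaussian vector $G$ in dimension $d$ satisfies $\E e^{-\|G-z\|^2/\beta}\le(1+2/\beta)^{-d/2}$ for every $z$. So the event in Formula~\ref{eq:ball} has Gaussian probability at most $e^A(\beta/2)^{A/4}$.

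The uniform density on $[0,1]^A$ is at most $(2\pi e)^{A/2}$ times the Gaussian density. The original probability is therefore at most
\[
\bigl(\sqrt{2\pi}\,e^{3/2}(\beta/2)^{1/4}\bigr)^A<4^{-A},
\]
which proves Formula~\ref{eq:ball}.

It follows that $\E\|\xi_i-\hat\xi_i\|_2^2\ge\beta A/4$ for at least half the indices. By Formula~\ref{eq:post}, some coordinate has mean squared error at least $\beta/(8u)>10^{-8}/u$. \qed

\subsection{The Hard Instances}\label{app:instances}

We prove Theorem~\ref{thm:lower} using Formulas~\ref{eq:hard} and~\ref{eq:lower}. All cases except the last use the first-hit selector, for which $\omega=1$.

\paragraph{Sensitivity, order one.}
Take $m=\lfloor\sigma\rfloor$, $\tau=1/2$ and $u=\lfloor(10^{-4}/(2\eps))^2\rfloor$. The sensitivity is at most $(m+1)\tau\le\sigma$. The cost exceeds $ukm/8=\Omega(k\sigma/\eps^2)$.

\paragraph{Sensitivity, order at least three.}
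Take $u=1$, $\tau=10^4\eps$ and $m=\lfloor\sigma/(r\tau)\rfloor\ge1$. The identifier has no effect, so the sensitivity is at most $rm\tau\le\sigma$. The cost exceeds $(km)^r/8=\Omega((k\sigma/\eps)^r)$.

\paragraph{Sensitivity, order two.}
We combine instances of many scales so that their costs add while their sensitivities do not. Let $h$ be the largest integer with $2^h\le10^{-4}/(5\eps)$. For $\ell=0,\dots,h$, \emph{block} $\ell$ is an independent copy of Formula~\ref{eq:hard} on its own two groups of features, with parameters
\[
m_\ell=\lfloor\sigma\rfloor2^\ell,\qquad \tau_\ell=2^{-\ell}/5,\qquad u_\ell=4^{h-\ell}.
\]
The dataset has $4^h$ rows. The blocks share one identifier, which block $\ell$ reads modulo $u_\ell$. The combined model returns the value of the first block that contains a nonzero feature, or $0$ if there is none.

If all blocks are zero, every single edit leaves the output at $0$. Otherwise let $\ell$ be the first nonzero block. Editing a later block has no effect. Making a feature of an earlier block nonzero gives the output $0$, since that block's other group is still zero. Editing block $\ell$ or the identifier keeps the output in $[0,\tau_\ell]$. So at most $1+2\sum_{\ell'\le\ell}m_{\ell'}\le5m_\ell$ features have an effect, each of size at most $\tau_\ell$. The sensitivity is at most $5m_\ell\tau_\ell\le\sigma$.

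Each prediction queries at most one block, and the input determines which. The targets of block $\ell$ have the same PDVs as in that block alone. Also, $\eps\sqrt{u_\ell}\le10^{-4}\tau_\ell$. Apply Lemma~\ref{lem:linear} to block $\ell$, treating the other blocks as coins. The expected number of queries to it exceeds $u_\ell(km_\ell)^2/8=\Omega((k\sigma/\eps)^2)$. Summing over the $h+1=\Omega(\log(1/\eps))$ blocks completes part (a).

\paragraph{Forests.}
Take $\tau=1$, $m=\lfloor D/(2r)\rfloor$ and $u=\lfloor(10^{-4}/\eps)^2\rfloor$. A single tree scans each group for its first nonzero feature, finds its value by binary search, and finally finds the identifier. Its depth is at most
\[
rm+r\lceil\log_2k\rceil+\lceil\log_2u\rceil\le D/2+2r\log_2(2k/\eps)\le D.
\]
Formula~\ref{eq:lower} gives part (b).

\paragraph{Bounded ensembles.}
Let $d=\lfloor(D-2)/r\rfloor-1\ge1$ and $m=d^2$. Define a polynomial $q$ of degree $d-1$ by
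\[
t\,q(t)=\frac{1-T_d(1-2t/d^2)}2,
\]
and put $\rho_j(y)=y_j\,q(y_1+\dots+y_m)$. The right-hand side of the display lies in $[0,1]$ for $0\le t\le m$, so this is a selector. It has
\[
\omega=q(1)=\sin^2\bigl(d\arcsin(1/d)\bigr)\ge\sin^21>1/2.
\]

Expand Formula~\ref{eq:hard} into products of threshold tests. Each group contributes at most $d-1$ tests from $q$ and two tests for the value of the selected feature. The identifier contributes two more. Each product, with its coefficient, is a tree of depth at most $r(d+1)+2\le D$. The model is therefore a bounded ensemble of depth $D$.

Take $\tau=1$ and $u=\lfloor(10^{-4}2^{-r}/\eps)^2\rfloor$. Since $m=\Omega(D^2)$, Formula~\ref{eq:lower} gives part (c). \qed

\end{document}
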